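# A Short Proof of the Complexity Bounds for the Direction Adaptation Evolution Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimiaei and Yousefi introduced the direction adaptation evolution strategy (`DAES`) and gave high-probability complexity bounds for it, assuming a smooth objective, bounded noise, and conditions on the step-sizes, ranking and weights. We give a short, self-contained proof with the same accuracy level $\varepsilon_\omega$, efficiency constant and probability. A single counting inequality yields the iteration bounds $\mathcal O(\varepsilon_\omega^{-2})$, $\mathcal O(\varepsilon_\omega^{-1})$ and $\mathcal O(\log\varepsilon_\omega^{-1})$ for nonconvex, convex and strongly convex functions. The first holds for every extrapolation budget. The other two hold when the budget never cuts off an extrapolation, a condition that the original proof also uses. We show that a logarithmic budget guarantees this condition, and that the logarithmic iteration bound is impossible with a fixed budget.

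**Keywords:** Noisy Derivative-Free Optimization, Evolution Strategy, Extrapolation, Complexity Results

## 1 Introduction

This note concerns the derivative-free optimization problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a Lipschitz gradient $g$, but one can observe only values $\tilde f(x)$ that are wrong by at most $\omega$. Kimiaei and Yousefi [1] proposed the method `DAES` for this problem. Their main result [1, Theorem 7] bounds, with high probability, the work needed to bring $\|g\|$ down to a level of order $\sqrt\omega$. We give a simpler proof of it.

### 1.1 Related work

Complexity bounds for direct search were obtained by Vicente [3] and, under convexity, by Dodangeh and Vicente [4]. Gratton et al. [6] treated random directions. Derivative-free line searches with extrapolation are analyzed in [7–9]. The idea that a rejected trial point bounds a directional derivative is standard in this literature. Berahas, Cao and Scheinberg analyze line searches under bounded noise [10] and survey how descent inequalities lead to complexity bounds [11].

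The closest precedent for our counting argument is due to Konečný and Richtárik [5]. They count the successful steps of a direct search between two halvings of the step-size by dividing the optimality gap by the forced decrease. We apply this idea to iterations whose gradient norms lie in a common dyadic interval. These iterations need not be consecutive.

The algorithm, assumptions, failure events and ranking comparison below come from [1]. The spherical estimate in Lemma 1 is from [6, Lemma B.2], and we include a proof. Another version [2] of the preprint [1] modifies the algorithm: among other changes, it selects among several populations and extrapolates without a budget. We allow unlimited extrapolation, but do not treat the other changes.

### 1.2 Our contribution

The proof in [1] passes through three lemmas, four propositions, a corollary and a deterministic complexity theorem. Ours consists of a one-iteration estimate, a count and two short lemmas. There are three simplifications.

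1. The lower bound on the step-size absorbs the noise into the forcing term. This replaces the case analysis of the roots of a quadratic in [1, Proposition 2].
2. One telescoping inequality, (13) below, gives all three rates directly for the gradient norm. No recurrence has to be solved.
3. The angle condition follows by evaluating one linear functional on a convex combination of unit vectors.

One hypothesis has to be made explicit. `DAES` expands its step at most $T$ times, and we call an iteration *truncated* if all $T$ expansions are accepted. The theorem in [1] rests on Proposition 1 of that paper. Case 2 of its proof takes every extrapolation to end with a rejected trial, so it assumes that no iteration is truncated.

Our bounds carry the number $N_{\rm tr}$ of truncated iterations as an additive term, and the case $N_{\rm tr}=0$ is the theorem of [1]. We also bound $N_{\rm tr}$. It does not affect the nonconvex order, and it vanishes once $T$ reaches a threshold logarithmic in $1/\omega$. Section 3.3 shows that it cannot be omitted from the strongly convex bound.

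### 1.3 Notation and Organization

We write $[m]=\{1,\dots,m\}$ and use the Euclidean norm. Within one iteration, $x$ is the current point, $x^+$ is the next one, and $g=g(x)$. Asymptotic notation refers to $\omega\to0$ with the problem and the constants in the assumptions fixed.

Section 2 recalls the method. Sections 3.1 and 3.2 contain the deterministic and probabilistic parts of the proof. Section 3.3 discusses the budget $T$ and is not needed for the main theorem.

## 2 The `DAES` Method

A run consists of iterations $\ell=0,\dots,N-1$, where $N\le\ell_{\max}$ and $\ell_{\max}$ is fixed in advance. Iteration $\ell$ maps $x^\ell$ to $x^{\ell+1}$ in three phases. We omit the formulas of [1] for step-sizes and coefficients, because the proof uses only the properties listed here.

### 2.1 Mutation Phase

Let $\lambda$ be a multiple of six. The method normalizes $\lambda/2$ independent standard Gaussian vectors, drawn independently of the past. These unit vectors and their negatives are the directions $d^1,\dots,d^\lambda$. It evaluates $\tilde f$ at the points $y^j=x+\alpha^jd^j$, where $\alpha^j\in[\alpha_{\min},\alpha_{\max}]$.

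### 2.2 Sorting–Selection Phase

The indices $j$ are sorted by increasing $\tilde f(y^j)$ and split into three consecutive groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of equal size. Each index receives a weight $\bar w_j\ge0$ according to its rank. The weights in each group sum to one.

### 2.3 Recombination Phase

From positive triangular coefficients $\theta_k$ and positive recombination step-sizes $\alpha_{{\rm rec}\,k}$, the method forms

$$d_{{\rm rec}\,k}=\sum_{j\in\mathcal G_k}\bar w_jd^j,\qquad \nu_k=\frac{\theta_k\alpha_{{\rm rec}\,k}}{\sum_{i=1}^3\theta_i\alpha_{{\rm rec}\,i}},\qquad v=\sum_{k=1}^3\nu_kd_{{\rm rec}\,k},\qquad p=\delta\frac{v}{\|v\|}. \tag{2}$$

Here $\delta>0$ is fixed. If $v=0$, let $p$ be any vector of length $\delta$.

Fix $\tilde\beta\in(0,1)$, $\gamma_e>1$ and $T\in\mathbb N\cup\{\infty\}$. A trial with sign $s\in\{+1,-1\}$ and step-size $\alpha$ is *accepted* if

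$$\tilde f(x+s\alpha p)<\tilde f(x)-\tilde\beta\alpha^2. \tag{3}$$

The signs are tried in turn with an initial step-size $\alpha_{\rm init}\in[\alpha_{\min},\alpha_{\max}]$. If both are rejected, the iteration is *unsuccessful* and $x^+=x$.

Otherwise the iteration is *successful*. The method keeps the first accepted sign and multiplies the step-size by $\gamma_e$ until a trial is rejected or $T$ expansions have been made. The last accepted point is $x^+$. The iteration is *truncated* if all $T$ expansions are accepted.

## 3 Analytical Study of `DAES`

The following four assumptions hold throughout.

**Assumption 1** ($\mathbf{A_S}$). *The level set $\mathcal L=\{x: f(x)\le f(x^0)\}$ is compact.*

**Assumption 2** ($\mathbf{A_L}$). *The function $f$ is differentiable and $g$ is $L$-Lipschitz on $\mathbb R^n$.*

**Assumption 3** ($\mathbf{A_N}$). *Every evaluation satisfies $|\tilde f(x)-f(x)|\le\omega$, where $\omega>0$.*

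**Assumption 4** ($\mathbf{A_B}$). *For constants $\overline\kappa\ge\underline\kappa>\sqrt{2L/\tilde\beta}$,*
$$\underline\kappa\sqrt{\omega/L}\le\alpha_{\min}\le\alpha_{\max}\le\overline\kappa\sqrt{\omega/L}.$$

We allow extrapolated step-sizes to exceed $\alpha_{\max}$, so this is no stronger than the corresponding assumption in [1]. With $\beta:=\tilde\beta-2L/\underline\kappa^2>0$, it gives

$$2\omega\le(\tilde\beta-\beta)\alpha^2\qquad\text{for all }\alpha\ge\alpha_{\min}. \tag{4}$$

Let $\underline x$ be a global minimizer, and put
$$\psi(x)=f(x)-f(\underline x),\qquad \psi_\ell=\psi(x^\ell),\qquad d_{\max}=\max_{x\in\mathcal L}\|x-\underline x\|.$$
Since $g(\underline x)=0$, we have $\|g\|\le Ld_{\max}$ on $\mathcal L$. We use the following textbook inequalities [12]:

$$|f(x+z)-f(x)-g(x)^Tz|\le\tfrac L2\|z\|^2, \tag{5}$$

$$\psi(x)\le d_{\max}\|g(x)\|\qquad\text{if $f$ is convex and $x\in\mathcal L$}, \tag{6}$$

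$$\psi(x)\le\frac{\|g(x)\|^2}{2\mu_c},\quad \|x-\underline x\|\le\frac{\|g(x)\|}{\mu_c}\qquad\text{if $f$ is $\mu_c$-strongly convex}. \tag{7}$$

### 3.1 Complexity with Deterministic Directions

We first consider directions that satisfy the angle condition

$$|g^Tp|\ge\Delta_{\rm a}\,\delta\,\|g\| \tag{8}$$

for a constant $\Delta_{\rm a}>0$. Define

$$M:=\tilde\beta+\frac{L\delta^2}{2},\qquad \eta:=\beta\Big(\frac{\Delta_{\rm a}\delta}{2\gamma_eM}\Big)^2,\qquad \varepsilon_\omega:=\frac1{\Delta_{\rm a}\delta}\Big(\frac{\gamma_e\overline\kappa M}{L}+\frac2{\underline\kappa}\Big)\sqrt{L\omega}. \tag{9}$$

The last two are exactly the efficiency constant and the stationarity level $C_u\sqrt{L\omega}$ in the proof of [1, Theorem 4]. By ($\mathbf{A_B}$),

$$Mb+\frac{2\omega}{b}\le\Delta_{\rm a}\delta\,\varepsilon_\omega\qquad\text{for }\alpha_{\min}\le b\le\gamma_e\alpha_{\max}. \tag{10}$$

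**Proposition 1 (Efficiency Condition).** *Consider an iteration that satisfies (8).*

*(a) Every accepted trial satisfies $f(x)-f(x+s\alpha p)\ge\beta\alpha^2$.*

*(b) If the iteration is unsuccessful, then $\|g\|\le\varepsilon_\omega$.*

*(c) If it is successful and not truncated, then $f(x)-f(x^+)\ge\eta\|g\|^2$.*

*Proof.* (a) By (3), ($\mathbf{A_N}$) and (4), the decrease is at least $\tilde\beta\alpha^2-2\omega\ge\beta\alpha^2$. As $f$ is bounded below, the extrapolation therefore ends even if $T=\infty$.

(b) Call a sign $s$ *downhill* if $sg^Tp\le0$. If a downhill trial with step-size $b$ is rejected, then (5) gives
$$-\tilde\beta b^2\le\tilde f(x+sbp)-\tilde f(x)\le-b|g^Tp|+\tfrac L2\delta^2b^2+2\omega .$$
Hence

$$\Delta_{\rm a}\delta\|g\|\le|g^Tp|\le Mb+\frac{2\omega}{b}. \tag{11}$$

An unsuccessful iteration rejects both signs with $b=\alpha_{\rm init}$, so (10) proves the claim.

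(c) Write $x^+=x+sap$. If $s$ is downhill, the rejected expansion gives (11) with $b=\gamma_ea$. Otherwise (a) and (5) give
$$0>f(x^+)-f(x)\ge a|g^Tp|-\tfrac L2\delta^2a^2,$$
so $|g^Tp|\le Ma$, and (11) again holds with $b=\gamma_ea$. By (4), $2\omega/b\le Mb$. Thus $\Delta_{\rm a}\delta\|g\|\le2\gamma_eMa$, and (a) gives $f(x)-f(x^+)\ge\beta a^2\ge\eta\|g\|^2$. □

Let $\ell_\star$ be the first index with $\|g(x^{\ell_\star})\|\le\varepsilon_\omega$, and set $\ell_\star=N$ if the run is stopped before such an index occurs. Let $N_{\rm tr}$ be the number of truncated iterations. Let $T_\star$ be the least positive integer with $\beta\gamma_e^{2T_\star}\alpha_{\min}^2>\psi_0$. By ($\mathbf{A_B}$), $T_\star=\mathcal O(\log\varepsilon_\omega^{-1})$.

**Theorem 1 (Complexity Bounds).** *Suppose that (8) holds at every iteration of a run. For $\varepsilon>0$, define*

$$B(\varepsilon):=\begin{cases}\dfrac{\psi_0}{\eta\,\varepsilon^2}&\text{in general},\\[3mm] \dfrac{4d_{\max}}{\eta\,\varepsilon}&\text{if $f$ is convex},\\[3mm] \dfrac{2}{\eta\,\mu_c}\Big\lceil\log_2\Big(1+\dfrac{Ld_{\max}}{\varepsilon}\Big)\Big\rceil&\text{if $f$ is $\mu_c$-strongly convex}.\end{cases} \tag{12}$$

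*(a) For every $\varepsilon>0$, at most $B(\varepsilon)+N_{\rm tr}$ successful iterations have $\|g(x^\ell)\|>\varepsilon$. Moreover, $\ell_\star\le B(\varepsilon_\omega)+N_{\rm tr}$.*

*(b) We have $N_{\rm tr}\le\psi_0/(\beta\gamma_e^{2T}\alpha_{\min}^2)$, so $N_{\rm tr}=0$ if $T\ge T_\star$. Each iteration uses at most $\lambda+2+\min\{T,T_\star\}$ function evaluations.*

*Proof.* By Proposition 1(a), the nonnegative sequence $\psi_\ell$ is nonincreasing. In particular, all iterates lie in $\mathcal L$.

(a) Let $J$ be any nonempty set of successful, untruncated iterations with $\|g(x^\ell)\|>r$, and let $m$ be its first element. Proposition 1(c) gives

$$|J|\,\eta r^2\le\sum_{\ell\in J}(\psi_\ell-\psi_{\ell+1})\le\psi_m . \tag{13}$$

Taking $r=\varepsilon$ and using $\psi_m\le\psi_0$ proves the general bound.

For the other two, apply (13) for each $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ to the set $J_r$ of successful, untruncated iterations with $r<\|g(x^\ell)\|\le2r$.

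- If $f$ is convex, (6) gives $\psi_m\le2rd_{\max}$. So $|J_r|\le2d_{\max}/(\eta r)$, and these bounds sum to $B(\varepsilon)$.
- If $f$ is strongly convex, (7) gives $\psi_m\le2r^2/\mu_c$. So $|J_r|\le2/(\eta\mu_c)$. Since $J_r$ is empty for $r\ge Ld_{\max}$, the total is at most $B(\varepsilon)$.

Adding the truncated iterations proves the first claim. Every iteration $\ell<\ell_\star$ has $\|g(x^\ell)\|>\varepsilon_\omega$ and is therefore successful by Proposition 1(b). This proves the second claim.

(b) By Proposition 1(a), an accepted $i$-th expansion lowers $f$ by at least $\beta\gamma_e^{2i}\alpha_{\min}^2$ relative to $f(x)$. The total decrease over the run is at most $\psi_0$. Taking $i=T$ bounds $N_{\rm tr}$, and taking $i=T_\star$ shows that a $T_\star$-th expansion is never accepted. Besides its expansions, an iteration evaluates $\lambda$ mutation points and at most two initial trials. □

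**Corollary 1 (Error Bounds).** *In the setting of Theorem 1, suppose that one of the following holds:*

- *$N>B(\varepsilon_\omega)+N_{\rm tr}$;*
- *some iteration is unsuccessful;*
- *some untruncated iteration moves with step-size $a\le\alpha_{\max}$.*

*Then an iterate $\hat x$ of least gradient norm satisfies $\|g(\hat x)\|\le\varepsilon_\omega$. If $f$ is convex, then $\psi(\hat x)\le d_{\max}\varepsilon_\omega$. If $f$ is $\mu_c$-strongly convex, then $\psi(\hat x)\le\varepsilon_\omega^2/(2\mu_c)$ and $\|\hat x-\underline x\|\le\varepsilon_\omega/\mu_c$.*

*Proof.* In the first case $\ell_\star<N$. In the second, use Proposition 1(b). In the third, use (10) and (11) with $b=\gamma_ea$. The remaining claims follow from (6) and (7). □

### 3.2 Complexity with Randomized Directions

It remains to show that (8) holds throughout the run with high probability.

#### 3.2.1 Probabilistic Assumptions and Failure Events

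**Assumption 5** ($\mathbf{A_F}$). *Let $n\ge2$, $\gamma_0\in(0,1/2)$ and $0<\tau<\sqrt{\pi/2}$. Put $t=\tau/\sqrt n$ and $r_\tau=\tau\sqrt{2/\pi}$. The population size is*
$$\lambda=6\left\lceil\frac{\log(\ell_{\max}/\gamma_0)}{3\log(1/r_\tau)}\right\rceil .$$

Suppose that iteration $\ell$ is performed and $g\ne0$. Let $i^\star$ minimize $g^Td^j$ over $j\in[\lambda]$, with a fixed rule for ties, and let $\mathcal G_{k^\star}$ be the group containing it.

The *sampling failure* $E_{{\rm samp},\ell}$ is the event that $|g^Td^j|<t\|g\|$ for all $j$. The *selection failure* $E_{{\rm sel},\ell}$ is the event that sampling does not fail, but some $j\in\mathcal G_{k^\star}\setminus\{i^\star\}$ violates

$$\alpha^jg^Td^j-\alpha^{i^\star}g^Td^{i^\star}>\tfrac L2\big((\alpha^j)^2+(\alpha^{i^\star})^2\big)+2\omega. \tag{14}$$

Neither failure occurs if $g=0$ or the iteration is not performed. Let $\mathcal E$ be the event that the run has no failure of either kind.

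**Assumption 6** ($\mathbf{A_R}$). *For some $\gamma_{\rm sel}\in(0,1/2)$, we have $\sum_{\ell<\ell_{\max}}\mathbb P(E_{{\rm sel},\ell})\le\gamma_{\rm sel}$.*

**Assumption 7** ($\mathbf{A_W}$). *There are constants $\varepsilon_{\bar w}\in(0,1)$ and $c_\theta>0$, with $\bar\varepsilon:=(1-\varepsilon_{\bar w})t-\varepsilon_{\bar w}>0$, such that the following holds on $\mathcal E$ at every iteration with $g\neq0$. The best-ranked member of $\mathcal G_{k^\star}$ has weight at least $1-\varepsilon_{\bar w}$, and*

$$\nu_{k^\star}\bar\varepsilon-(1-\nu_{k^\star})\ge\bar c:=c_\theta\bar\varepsilon. \tag{15}$$

Assumption ($\mathbf{A_W}$) collects the dominance and margin hypotheses of [1, Proposition 4], which [1, Theorem 7] assumes. Inequality (15) is [1, (85)] divided by $\sum_k\theta_k\alpha_{{\rm rec}\,k}$.

#### 3.2.2 Probabilistic Angle Conditions

**Lemma 1.** *Under ($\mathbf{A_F}$) and ($\mathbf{A_R}$), $\mathbb P(\mathcal E)\ge1-(\gamma_0+\gamma_{\rm sel})$.*

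*Proof.* Let $e$ be a unit vector and let $u$ be uniform on the unit sphere. We claim that $\mathbb P(|e^Tu|<t)\le r_\tau$. For $n=2$, this probability is $\frac2\pi\arcsin t\le t\le r_\tau$. For $n\ge3$, the density of $e^Tu$ at $\xi\in(-1,1)$ is
$$\frac{\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n-1}2)}(1-\xi^2)^{(n-3)/2}\le\sqrt{\frac n{2\pi}},$$
because log-convexity gives $\Gamma(\frac n2)^2\le\Gamma(\frac{n-1}2)\Gamma(\frac{n+1}2)=\frac{n-1}2\Gamma(\frac{n-1}2)^2$. Multiplying by $2t$ proves the claim.

Given the past, $g$ is fixed and the $\lambda/2$ sampled directions are independent and uniform on the sphere. Hence $\mathbb P(E_{{\rm samp},\ell})\le r_\tau^{\lambda/2}\le\gamma_0/\ell_{\max}$. A union bound and ($\mathbf{A_R}$) finish the proof. □

**Lemma 2.** *Under ($\mathbf{A_W}$), on $\mathcal E$ every iteration satisfies $-g^Tp\ge\bar c\,\delta\|g\|$.*

*Proof.* We may assume $g\ne0$. Put $e=-g/\|g\|$. Sampling does not fail and the directions come in opposite pairs, so $e^Td^{i^\star}\ge t$.

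By (5) and ($\mathbf{A_N}$), each value $\tilde f(y^j)$ is within $\frac L2(\alpha^j)^2+\omega$ of $f(x)+\alpha^jg^Td^j$. So (14) makes $i^\star$ the best-ranked member of its group, and its weight $w$ is at least $1-\varepsilon_{\bar w}$.

The vectors $d^j$, $d_{{\rm rec}\,k}$ and $v$ all lie in the unit ball, on which $e^Tz\ge-1$. Therefore
$$e^Td_{{\rm rec}\,k^\star}\ge wt-(1-w)\ge\bar\varepsilon,\qquad e^Tv\ge\nu_{k^\star}\bar\varepsilon-(1-\nu_{k^\star})\ge\bar c .$$
Thus $0<\|v\|\le1$, and $e^Tp=\delta\,e^Tv/\|v\|\ge\bar c\,\delta$. □

#### 3.2.3 Probabilistic Complexity of `DAES`

**Theorem 2 (Main Theorem).** *Let Assumptions 1–7 hold, and define $\eta$ and $\varepsilon_\omega$ by (9) with $\Delta_{\rm a}=\bar c$. With probability at least $1-(\gamma_0+\gamma_{\rm sel})$, Theorem 1 and Corollary 1 apply to the run. In particular, the $\ell_\star$ iterations performed before the level $\|g\|\le\varepsilon_\omega$ is reached (or the run is stopped) are all successful, and:*

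*(i) $\ell_\star=\mathcal O(\varepsilon_\omega^{-2})$, for every $T$;*

*(ii) $\ell_\star=\mathcal O(\varepsilon_\omega^{-1})$, if $f$ is convex and no iteration is truncated;*

*(iii) $\ell_\star=\mathcal O(\log\varepsilon_\omega^{-1})$, if $f$ is strongly convex and no iteration is truncated.*

*No iteration is truncated if $T\ge T_\star$. Computing $x^{\ell_\star}$ takes at most $1+(\lambda+2+\min\{T,T_\star\})\,\ell_\star$ function evaluations. For fixed $\lambda$ and fixed finite $T$, the evaluation bounds thus have the same orders as the iteration bounds.*

*Proof.* By Lemma 1, $\mathcal E$ has the stated probability. By Lemma 2, condition (8) holds on $\mathcal E$ with $\Delta_{\rm a}=\bar c$, so the results of Section 3.1 apply. For (i), Theorem 1(b) and ($\mathbf{A_B}$) give $N_{\rm tr}=\mathcal O(\omega^{-1})=\mathcal O(\varepsilon_\omega^{-2})$. □

**Remark 1.** Here $\eta$ equals the constant $\tilde\eta$ of [1, Theorem 7]. Corollary 1 also gives the accuracy statements [1, Theorems 5 and 6]. Their proofs take every accepted step-size to be at most $\alpha_{\max}$ and exclude truncation, so the second or third case of the corollary applies.

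### 3.3 The Extrapolation Budget

We finally describe what happens when $T$ is fixed and truncation is allowed.

**Proposition 2 (Fixed Budget).** *Let $T$ be finite and fixed.*

*(a) If $g(x^0)\ne0$, every run needs $\Omega(\varepsilon_\omega^{-1})$ iterations to reach $\|g\|\le\varepsilon_\omega$.*

*(b) If (8) holds at every iteration, then $\ell_\star=\mathcal O(\varepsilon_\omega^{-1}\log\varepsilon_\omega^{-1})$ for convex $f$, and $\ell_\star=\mathcal O(\varepsilon_\omega^{-1})$ for strongly convex $f$.*

*Proof.* (a) An iteration moves $x$ by at most $\delta\gamma_e^T\alpha_{\max}$. By ($\mathbf{A_L}$), the inequality $\|g(x^\ell)\|\le\varepsilon_\omega$ therefore forces
$$\ell\ge\frac{\|g(x^0)\|-\varepsilon_\omega}{L\delta\gamma_e^T\alpha_{\max}}=\Omega(\varepsilon_\omega^{-1}).$$

(b) Let a successful iteration have step-size $a$ and decrease $D=f(x)-f(x^+)$. By (8), (5) and Proposition 1(a),
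$$\alpha_{\min}\Delta_{\rm a}\delta\|g\|\le a|g^Tp|\le D+\tfrac L2\delta^2a^2\le\Big(1+\frac{L\delta^2}{2\beta}\Big)D .$$
So $D\ge h\|g\|$ with $h=\Theta(\varepsilon_\omega)$. Repeat the count in Theorem 1 for all successful iterations, with $|J|\,hr\le\psi_m$ in place of (13). This gives $|J_r|\le2d_{\max}/h$ in the convex case and $|J_r|\le2r/(\mu_ch)$ in the strongly convex case. Summing over $r=2^i\varepsilon_\omega<Ld_{\max}$ proves both bounds. □

By part (a), the restriction on truncation cannot be removed from Theorem 2(iii), nor from the corresponding statement in [1]. We do not know whether the logarithm in the convex bound of part (b) is necessary.

## 4 Conclusion

The complexity bounds for `DAES` follow from a one-iteration estimate, a dyadic count, and an angle bound for a convex combination of unit vectors. The nonconvex bound holds for every extrapolation budget. The convex and strongly convex bounds hold when no extrapolation is truncated, which a logarithmic budget guarantees. As in [1], the ranking and weight conditions ($\mathbf{A_R}$) and ($\mathbf{A_W}$) are hypotheses, and we do not claim that the implemented method satisfies them.
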